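# How Many Linear Constraints Does a Shape-Preserving Sieve Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sign restrictions on partial derivatives are often imposed through linear inequalities on the coefficients of a series. This paper asks how many inequalities are needed for accuracy $\varepsilon$. The basis and the number of coefficients are arbitrary, but the sieve must guarantee the restriction everywhere and be chosen without the responses. With $d\ge2$ covariates, the number is at least a fixed power of $1/\varepsilon$, however smooth the regression function is. We identify the power for a single restriction and $d\ge7$, when the function and the restricted derivative are approximated uniformly. Order $\varepsilon^{-(d-3)/2}$ inequalities are necessary and, for each $\tau>0$, order $\varepsilon^{-(d-3)/2-\tau}$ suffice for sufficiently smooth functions. A grid uses order $\varepsilon^{-d/2}$. For $L_2$ loss, monotonicity in one covariate and at least four bounded derivatives, the exponent lies between $2(d-4)/5$ and $2d/5$.

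JEL Classifications: C14, C61.
Keywords: Shape restricted estimation, Sieve method, Curse of dimensionality, Nonnegative rank.

## 1 Introduction

Monotonicity, diminishing returns and complementarity each fix the sign of a partial derivative at infinitely many points. An estimator computed by quadratic programming has to enforce this with finitely many linear inequalities. Beresteanu (2007) does so with B-splines on an equidistant grid. He studies the rate of convergence for one covariate, and remarks that the growing number of constraints is a second curse of dimensionality. This paper asks how much of that curse can be removed by a better choice of basis and inequalities.Approximation theory gives limits for particular bases. De Boor & Daniel (1974) show that splines with nonnegative B-spline coefficients approximate nonnegative functions only to second order. Konovalov & Leviatan (2003) allow any basis in one variable, but count coefficients rather than constraints. Papp & Alizadeh (2014) and Curmei & Hall (2025) avoid linear certificates by using conic or semidefinite ones.

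The optimization literature shows that limits for particular bases can mislead. Auxiliary variables can reduce the number of inequalities from a power of $1/\varepsilon$ to a power of its logarithm (Ben-Tal & Nemirovski (2001); see also Hrubeš (2012) and Bogomolov, Fiorini, Maksimenko & Pashkovich (2015)). With one covariate this removes the second-order barrier, as Section 4.2 recalls. The closest lower bounds that allow auxiliary variables are those of Braun, Fiorini, Pokutta & Steurer (2015) and Fawzi (2021). They concern polyhedral approximation of semidefinite sets as the dimension grows. Rates of convergence require the opposite regime, with $d$ fixed and $\varepsilon\to0$, where we know of no earlier polynomial lower bound for arbitrary shape-preserving sieves.

We prove such a bound for every restriction and every $d\ge2$. It already holds for polynomials whose degree exceeds the order of the restriction by two. Consequently, for sufficiently smooth classes, no such sieve attains the rate of Stone (1982) with a number of constraints proportional to the usual number of series terms.

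We also construct a sieve whose exponent comes arbitrarily close to the lower bound. This requires a single restriction, $d\ge7$, sufficient smoothness, and uniform loss on the function and its restricted derivative. In that setting the best sieve improves on the grid by exactly three dimensions.

Section 2 defines the sieves. Section 3 states the bounds and their consequences for estimation. Section 4 covers combined restrictions and the case of one covariate, and Section 5 concludes. Appendix A builds the new basis. Appendix B contains the remaining proofs.

## 2 Restrictions on Partial Derivatives and Polyhedral Sieves

Consider $n$ independent observations from
$$Y=f(X)+U,\qquad E(U|X)=0,$$
where $X$ takes values in $S=[0,1]^d$ and its distribution does not depend on $f$.

For a multi-index $p$, let $\Im^p$ be the set of integrable functions with $\partial^pf\ge0$ in the sense of distributions on the interior of $S$. Monotonicity is $p=(1,0,\dots,0)$, and supermodularity in two covariates is $p=(1,1,0,\dots,0)$. Negative signs are handled by replacing $f$ with $-f$. For an integer $q>|p|$, let
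$$\mathcal F=\{f\in\Im^p\cap C^q(S):\ \|\partial^\alpha f\|_\infty\le1\text{ for }|\alpha|\le q\}.$$

**Definition 1** *A **polyhedral sieve** with $N\ge1$ constraints is a nonempty set*
$$\mathcal S=\Big\{\psi_0+\sum_{k=1}^D\theta_k\psi_k:\ \theta\in\mathbb R^D,\ R\theta\le v\Big\},$$
*where the $\psi_k$ are integrable and $R$ has $N$ rows. It is **shape preserving** if $\mathcal S\subset\Im^p$.*

The number $D$ is unrestricted, and the $\psi_k$ may be zero or linearly dependent. Auxiliary variables are therefore free. So are equality constraints, which can be eliminated by reparametrization.

We use the Lebesgue norms $\|\cdot\|_r$, $1\le r\le\infty$, and
$$\|u\|_*=\max\{\|u\|_\infty,\|\partial^pu\|_\infty\}.$$
The last norm is relevant when the restricted derivative, such as a marginal cost, is itself of interest.

**Definition 2** *$N_r(\varepsilon)$ is the least number of constraints of a shape-preserving polyhedral sieve that comes within $\|\cdot\|_r$-distance $\varepsilon$ of every $f\in\mathcal F$. $N_*(\varepsilon)$ is defined in the same way with $\|\cdot\|_*$.*

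Throughout, $0<\varepsilon\le1$. The letters $c,C$ denote positive constants that do not depend on $\varepsilon$, $n$ or the sieve.

## 3 Asymptotic Properties

### 3.1 A lower bound for all sieves

Put $\kappa(j)=\max\{(j-1)/2,\ j-3\}$. For a set $J$ of covariates, put $p_J=\sum_{i\in J}p_i$.

**Theorem 1** *Let $d\ge2$, and let $p$ and $q>|p|$ be arbitrary.*

*(a) $N_*(\varepsilon)\ge c\,\varepsilon^{-\kappa(d)/2}$.*

*(b) For $1\le r\le\infty$ and every $J$ with $|J|\ge2$,*
$$N_r(\varepsilon)\ge c\,\varepsilon^{-\kappa(|J|)/(2+1/r+p_J)}.$$

*Each bound remains valid if the sieve is only required to have average distance at most $\varepsilon$ under a certain fixed distribution on polynomials of degree $|p|+2$ in $\mathcal F$.*

The proof, in Appendix B, uses functions with $\partial^pf=\ell^2$, where $\ell$ is affine. By the factorization argument of Yannakakis (1991), a sieve represents $\ell(z)^2$ approximately as a sum of $N+1$ nonnegative products $\alpha_i(\ell)\beta_i(z)$. These products must distinguish points on the hyperplane $\ell=0$ from points near it. A Fourier estimate shows that this is costly for points and lines in the plane, and a conditioning argument multiplies the cost over coordinates.

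### 3.2 A sieve that matches the exponent

**Theorem 2** *Let $d\ge7$ and let $p$ be arbitrary. For every $\tau>0$ there is $q_0$ such that, for $q\ge q_0$,*
$$c\,\varepsilon^{-(d-3)/2}\le N_*(\varepsilon)\le C\,\varepsilon^{-(d-3)/2-\tau}.$$
*The upper bound also holds for the number of coefficients of the sieve.*

In particular, the polynomials in $\mathcal F$ of degree at most $k$, for any fixed $k\ge|p|+2$, require $\varepsilon^{-(d-3)/2+o(1)}$ constraints.

The saving comes from basis functions that are not local. Each one repeats a pattern at many places along a paraboloid. When one copy is used near a zero of $\partial^pf$, the other copies fall where $\partial^pf$ is positive, and there they can be compensated exactly. In dimension $j$, about $T^{(j-3)/2}$ unwanted copies overlap at scaled distance $T$ from the zero set, where the function has size $T^2$. There is room for them up to $j=7$. Those seven covariates then cost as much as four do on a grid.

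### 3.3 The grid

For comparison, and to bound $N_2$, we record what piecewise quadratic approximation of $\partial^pf$ achieves.

**Theorem 3** *If $q\ge|p|+3$, spline sieves on an equidistant grid give $N_*(\varepsilon)\le C\varepsilon^{-d/2}$ and $N_2(\varepsilon)\le C\varepsilon^{-2d/5}$.*

Table 1: Exponents of $1/\varepsilon$ for $d\ge7$ and sufficiently large $q$

| Restriction | Loss | Necessary | Grid | Theorem 2 |
|---|---|---|---|---|
| Any single $p$ | $\Vert\cdot\Vert_*$ | $(d-3)/2$ | $d/2$ | $(d-3)/2+\tau$ |
| Monotone in $x_1$ | $L_\infty$ | $(d-4)/2$ | $d/2$ | $(d-3)/2+\tau$ |
| Monotone in $x_1$ | $L_2$ | $2(d-4)/5$ | $2d/5$ | $(d-3)/2+\tau$ |

### 3.4 Rate of convergence

**Corollary 1** *Let $\hat f_n$ take values in a shape-preserving polyhedral sieve with at most $N_n$ constraints. The sieve may depend on $X_1,\dots,X_n$ but not on the responses. If*
$$\sup_{f\in\mathcal F}E\|\hat f_n-f\|_2\le Cn^{-q/(2q+d)},$$
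*then, for every $J$ with $|J|\ge2$,*
$$N_n\ge c\,n^{\frac{q}{2q+d}\cdot\frac{\kappa(|J|)}{5/2+p_J}}.$$

**Proof.** The loss is at least the distance from $f$ to the sieve. Apply the average form of Theorem 1(b) conditionally on the covariates. ■

The usual grid has order $n^{d/(2q+d)}$ points. Under monotonicity, that many constraints cannot deliver Stone's rate if $d=2$ and $q>14$, or if $d\ge6$ and $q>5d/(2d-8)$. If $d\ge10$ and $q>5d/(2d-18)$, the number of constraints must grow faster than the sample size. The fitting criterion plays no role in these conclusions.

Conversely, suppose that an unrestricted estimator has risk $O(\varepsilon_n)$ in one of our norms. Replace it by an approximately nearest point of a sieve of accuracy $\varepsilon_n$. By the triangle inequality the risk is still $O(\varepsilon_n)$. Thus Theorems 2 and 3 also give sufficient numbers of constraints for estimation.

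## 4 Extensions

### 4.1 Several restrictions and small violations

Suppose that signs are prescribed for finitely many distinct derivatives, and let $p$ be maximal among their indices in the coordinatewise order. Then Theorem 1 holds with this $p$.

To see this, add to the test polynomials large multiples of $\pm x^{p'}$ for the other indices $p'$, working downward in degree. This enforces the other restrictions and leaves $\partial^pf$ unchanged. A fixed rescaling restores the derivative bounds. The proof uses nothing about the test polynomials except their derivative $\partial^p$ and their continuous dependence on the parameter.

The theorem also holds if the sieve only guarantees $\partial^p\phi\ge-\varepsilon$, since adding $\varepsilon x^p/p!$ makes it shape preserving.

### 4.2 One covariate

The assumption $d\ge2$ cannot be dropped. The following is an application of the reflection and product constructions cited in the introduction.

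**Proposition 1** *If $d=1$, then $N_*(\varepsilon)\le C\varepsilon^{-1/(q-p)}\log^q(2/\varepsilon)$.*

Hence the exponent tends to zero with increasing smoothness if and only if $d=1$.

## 5 Concluding Remarks

Growth in the number of constraints is a property of linear certificates in general. For a single restriction, $d\ge7$, very smooth functions and the loss $\|\cdot\|_*$, changing the basis can save three dimensions and no more. The construction is meant to show sharpness, and its constants are too large for practical use.

The exact exponent remains undetermined for $2\le d\le6$, for fixed $q$, and for the last two rows of Table 1. The lower bounds do not cover semidefinite constraints or inequalities generated from the responses.

## Appendix

## A Nonnegative Bases

The *cone* of a finite list of functions is the set of their nonnegative combinations. For a family $\mathcal G$, let $\operatorname{rk}(\mathcal G,\varepsilon)$ be the least number of bounded nonnegative Borel functions whose cone comes within uniform distance $\varepsilon$ of every member of $\mathcal G$.

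**Lemma 1** *Let $\mathcal G$ be a bounded subset of a finite-dimensional space of bounded Borel functions, and suppose that all its members are at least $c>0$. Then $\operatorname{rk}(\mathcal G,0)<\infty$.*

**Proof.** Choose a basis $e_1,\dots,e_k$ with $|e_i|\le1$. Round the coefficients of $g$ down to multiples of $c/(2k)$. This gives $g=g_0+\sum\theta_ie_i$ with $0\le\theta_i\le c/(2k)$ and $g_0\ge c/2$. Only finitely many $g_0$ occur, and
$$g=(g_0-c/2)+\sum\theta_i(1+e_i)+\Big(c/2-\sum\theta_i\Big).\qquad■$$

**Lemma 2** *For $w\in\mathbb R^6$, $R\ge1$ and an interval $I$ of length one,*
$$\#\{n\in\mathbb Z^6\cap[-R,R]^6:\ |n+w|^2\in I\}\le CR^4\log(2R),$$
*where $C$ is absolute.*

**Proof.** For $w'\in\mathbb R^2$, let $r(j)$ count the $n\in\mathbb Z^2\cap[-R,R]^2$ with $|n+w'|^2\in[j,j+1)$. If $n$ and $n+h$ are counted by the same $r(j)$, then
$$\big|2h\cdot n+|h|^2+2h\cdot w'\big|<1.$$
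For fixed $h\ne0$ this determines the integer $h\cdot n$, which leaves at most $1+2R\gcd(h)/|h|_\infty$ choices of $n$. Summing over $h$ gives
$$\sum_jr(j)^2\le CR^2+2R\sum_{g\le2R}\ \sum_{0<|h'|_\infty\le2R/g}\frac1{|h'|_\infty}\le CR^2\log(2R).$$
In dimension six, fix the last two coordinates, in at most $CR^2$ ways, and apply the Cauchy–Schwarz inequality to the two remaining pairs. ■

The next lemma is the main construction. The device of sharing generators among distant pieces and then factoring the positive remainder comes from Shitov (2014) and Kwan, Sauermann & Zhao (2022). The use of a convex surface to keep the pieces apart goes back to Behrend (1946).

**Lemma 3** *Fix a bounded box in $\mathbb R^6\times\mathbb R$ and a bounded set of polynomials $\gamma$ on $\mathbb R^6$ of degree at most $k$. For every $\tau>0$ and $0<\delta\le1$, the functions $(y-\gamma(x))^2+\delta^2$ on the box lie in the cone of $C\delta^{-4-\tau}$ bounded nonnegative Borel functions.*

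**Proof.** We may take $k\ge1$. Let $M$ be a large integer, $K=\lceil\log M\rceil$ and $D=[0,1)^6\times[-9,9]$. Let $\Gamma$ be the set of polynomials of degree at most $k$ with
$$|\gamma(0)|\le1,\qquad|\nabla\gamma(0)|_\infty\le1,\qquad|\partial_i\partial_j\gamma|\le M^{-2}\ \text{ on }[0,1]^6.$$
These satisfy $|\gamma|\le8$ on the cube. After an affine change of $x$ and division of $y$, $\gamma$, $\delta$ by a constant, it suffices to treat $\Gamma$ on $D$. Let $H(\delta)$ be the number of generators needed. By Lemma 1, $H$ is bounded on $[M^{-2},1]$. We show that, for $\delta\le M^{-2}$,
$$H(\delta)\le C_0K^6M^8H(M^2\delta)+C(M,k),\tag{1}$$
with $C_0$ absolute. Choosing $M$ so large that $2C_0K^6\le M^{2\tau}$ and iterating then proves the lemma.

*Rescaling.* Put $X=Mx$, $Y=M^2y$, $\hat\gamma(X)=M^2\gamma(X/M)$ and $T=Y-\hat\gamma(X)$. We must represent $g=T^2+(M^2\delta)^2$. With $s=\nabla\hat\gamma(0)$, we have on $[0,M]^6$
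$$|\nabla\hat\gamma-s|_\infty\le\tfrac12,\qquad|\hat\gamma(X)-\hat\gamma(0)-s\cdot X|\le18.\tag{2}$$
Let $a$ be a nearest integer vector to $s$. For $u\in\{0,\dots,M-1\}^6$, let $b_u$ be a nearest integer to $\hat\gamma(u)$. Then $\gamma_u(\xi)=\hat\gamma(u+\xi)-b_u-a\cdot\xi$ belongs to $\Gamma$.

*Shared generators.* Consider the paraboloids $\Pi(X)=|X|^2+e\cdot X+e_0$ with integer coefficients, $|e|_\infty\le3M$ and $|e_0|\le21M^2$. There are $O(M^8)$ of them. For $v\in\{0,\dots,M-1\}^6$ define
$$\Theta_{\Pi,v}(\xi,\zeta)=\big(v+\xi,\ \Pi(v)+\nabla\Pi(v)\cdot\xi+\zeta\big),\qquad P_{\Pi,v}=\Theta_{\Pi,v}(D).$$
For a residue class $\varrho$ modulo $K\mathbb Z^6$ and a function $\phi$ on $D$, define
$$\mathcal C_{\Pi,\varrho}\phi=\sum_{v\in\varrho}1_{P_{\Pi,v}}\cdot\phi\circ\Theta_{\Pi,v}^{-1}.$$
These at most $C_0K^6M^8$ operators are linear, preserve nonnegativity and do not depend on $\gamma$.

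The paraboloid $\Pi_u(X)=b_u+a\cdot(X-u)+|X-u|^2$ is in our list, and
$$g\circ\Theta_{\Pi_u,u}=(\zeta-\gamma_u(\xi))^2+(M^2\delta)^2\le290\quad\text{on }D.\tag{3}$$
Writing $[u]$ for the residue class of $u$, it follows that
$$Lg=\sum_u\mathcal C_{\Pi_u,[u]}\big(g\circ\Theta_{\Pi_u,u}\big)$$
lies in the cone of $C_0K^6M^8H(M^2\delta)$ fixed nonnegative functions.

*The remainder.* The terms with $v=u$ add up to $g1_V$, where $V=\bigcup_uP_{\Pi_u,u}$. We have $|T|\le17$ on $V$ and $|T|\ge1$ off $V$.

Suppose that $(X,Y)\in P_{\Pi_u,v}$ with $n=v-u\in K\mathbb Z^6\setminus\{0\}$. Then $Y=\Pi_u(X)+O(1)$, and (2) gives
$$T=|n+w|^2+O(1),\qquad w=X-\lfloor X\rfloor+(a-s)/2,$$
with absolute constants. The vector $w$ is bounded and does not depend on $u$. For large $M$ we get $T\ge|n|^2/2\ge K^2/2>17$, so the point lies outside $V$.

Apply Lemma 2 to $n/K$, with shift $w/K$ and $R=\sqrt{2T}/K$. Since $T\le17M^2$, at most $CT^2K^{-4}\log M$ such terms are present at the point. By (3), their sum is at most $T^2/2$ for large $M$. Hence
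$$g-Lg=0\ \text{ on }V,\qquad g-Lg\ge\tfrac12\ \text{ off }V.$$

The data $(a,(b_u)_u)$ take finitely many values. For each value, $V$ and the linear operator $L$ are fixed, while $g$ ranges over a bounded set of polynomials as $\gamma$ and $\delta\le M^{-2}$ vary. Lemma 1, applied on the complement of $V$, places all the remainders in the cone of $C(M,k)$ functions. This proves (1). ■

The passage to general functions uses the decomposition of Fefferman & Phong (1978). Let $\mathcal G_j^s$ be the set of nonnegative $C^s$ functions on $[0,1]^j$ whose derivatives of order at most $s$ are bounded by one.

**Lemma 4** *For $j\le7$ and $\tau>0$ there is $s$ such that $\operatorname{rk}(\mathcal G_j^s,\varepsilon)\le C\varepsilon^{-2-\tau}$.*

**Proof.** We use induction on $j$, the case $j=0$ being trivial. By scaling, the statement extends to any fixed box and any fixed derivative bound. It suffices to reach error $C\varepsilon$ for small $\varepsilon$. Take $s\ge4$.

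*Step 1: nondegenerate functions.* Fix $A$. Let $\mathcal H$ consist of the nonnegative $h$ on $\{|z|\le1/2\}$ with $\|h\|_{C^s}\le A$ and $\max\{h(0),\|D^2h(0)\|\}\ge1/5$, where the matrix norm is the operator norm. We claim that, for $s$ large, the restrictions of these functions to some fixed ball $B$ about the origin have $\operatorname{rk}\le C\varepsilon^{-2-\tau}$.

The closure of $\mathcal H$ in $C^2$ is compact. Each $h_0$ in it either has $h_0(0)>0$, or has $\nabla h_0(0)=0$ and a positive second derivative in some direction. A finite cover therefore splits $\mathcal H$ into families, each with fixed orthonormal coordinates $(x,y)$ and a fixed box about the origin on which one of the following holds:

(i) $h\ge c$;

(ii) $\partial_y^2h\ge c$, and $\partial_yh$ is negative on the bottom face and positive on the top face.

In case (ii), let $\gamma(x)$ be the zero of $\partial_yh(x,\cdot)$. The implicit function theorem and Taylor's formula give
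$$h(x,y)=h(x,\gamma(x))+W(x,y)\,(y-\gamma(x))^2,$$
where $\gamma$ is bounded in $C^{s-1}$, $W$ is bounded in $C^{s-2}$, and $W\ge c/2$. The first term is covered by the induction hypothesis.

For the second term, divide the box into $C\varepsilon^{-j/(s-2)}$ congruent cells. On each cell replace $W$ and $\gamma$ by their Taylor polynomials $\tilde W$ and $\tilde\gamma$ of degree $s-3$. Then $\tilde W\cdot[(y-\tilde\gamma)^2+\varepsilon]$ has error $O(\varepsilon)$. The first factor needs $O(1)$ generators, by Lemma 1 applied in the coordinates of the cell. The second needs $C\varepsilon^{-2-\tau/2}$ by Lemma 3, with dummy variables if $j<7$. Multiplying generators and adding over cells gives the claim once $7/(s-2)\le\tau/2$. In case (i), treat $h$ as we treated $W$.

*Step 2: the interior.* Let $g\ge0$ on $[-1,2]^j$ have derivatives up to order $s$ bounded by $1/j$. For $x\in[0,1]^j$ and $|z|\le1$, put
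$$\rho=\rho(x)=\max\{g(x)^{1/4},\|D^2g(x)\|^{1/2},\varepsilon^{1/4}\}\le1,\qquad g_x(z)=\rho^{-4}g(x+\rho z).$$
The value and Hessian of $g_x$ at zero are bounded, and so are its derivatives of orders $4$ to $s$. Nonnegativity at $z$ and $-z$ then bounds its linear and cubic Taylor terms. Hence $\|g_x\|_{C^s}\le A$, with $A$ depending only on $j$.

For a small constant $c_1$, assign to each $x$ the dyadic cube $Q\ni x$ with side $l\in(c_1\rho/2,c_1\rho]$. The maximal assigned cubes partition the unit cube. Consider one of them, with center $x_Q$, assigned to the point $x$.

If $\rho=\varepsilon^{1/4}$, then $g\le A\varepsilon$ on $Q$, and we approximate it by zero. Otherwise $h(z)=\rho^{-4}g(x_Q+lz/c_1)$ belongs to $\mathcal H$, and $Q$ corresponds to a subset of $B$. It suffices to approximate $h$ within $\varepsilon(c_1/2l)^4\le1$. Supplying the generators of Step 1 to every dyadic cube that can occur costs
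$$\sum_ll^{-j}\,C\,(l^4/\varepsilon)^{2+\tau}\le C\varepsilon^{-2-\tau},$$
because $j<8$.

*Step 3: the boundary.* Let $g\in\mathcal G_j^s$. Cover $[\varepsilon,1-\varepsilon]^j$ by $O(\log^j(1/\varepsilon))$ products of the intervals $[2^{-i-1},2^{-i}]$, $i\ge1$, and their mirror images. The concentric triple of each box lies in the unit cube. After rescaling the box, which only improves the derivative bounds, Step 2 applies to $g/j$. Finally, compose all generators with the projection onto $[\varepsilon,1-\varepsilon]^j$, which adds an error $O(\varepsilon)$. Since $\tau$ is arbitrary, the logarithms can be absorbed. ■

Let $I^p$ denote integration from zero, performed $p_i$ times in the variable $x_i$. It is a contraction on each $L_r(S)$.

**Lemma 5** *Suppose that the cone of bounded nonnegative functions $b_1,\dots,b_N$ comes within $L_r$-distance $\varepsilon$ of $\partial^pf$ for all $f\in\mathcal F$. Then there is a shape-preserving sieve with $N$ constraints and at most $N+C\varepsilon^{-d/(q-|p|)}$ coefficients which contains, for each $f\in\mathcal F$, a function $\phi$ with $\|\phi-f\|_r\le2\varepsilon$ and $\|\partial^p(\phi-f)\|_r\le\varepsilon$.*

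**Proof.** By Taylor's formula in each variable, $f-I^p\partial^pf$ is a finite sum of terms $x_i^kv$. In each term $k<p_i$, and $v$ does not depend on $x_i$ and is bounded in $C^{q-|p|}$. Approximate each $v$ by piecewise polynomials in the other variables. This gives a linear space $\mathcal U$ of dimension at most $C\varepsilon^{-d/(q-|p|)}$, annihilated by $\partial^p$, that approximates $f-I^p\partial^pf$ uniformly within $\varepsilon$. Take $\mathcal S=\{u+\sum\theta_iI^pb_i:u\in\mathcal U,\ \theta\ge0\}$. ■

## B Proofs and Technical Notes

### B.1 Proof of Theorem 1

Let $m\ge1$. For $\omega=(a,b)$ and $z=(x,y)$ in $\mathbb R^m\times\mathbb R$, put $\ell_\omega(z)=y-a\cdot x-b$. Let $\mu_t$ be the measure $da\,db\,dx$ on the set $\{\ell_\omega(z)=t\}$. Given functions $\alpha(\omega)$ and $\beta(z)$, define
$$F(\omega)=\int\beta(x,a\cdot x+b+t)\,dx,\qquad E(z)=\int\alpha(a,y-a\cdot x-t)\,da.$$
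The measure $\alpha\beta\,d\mu_t$ has marginal densities $\alpha F$ and $\beta E$.

The next lemma starts from the classical smoothing property of the Radon transform. Hatami, Hosseini & Lovett (2020) prove a related discrepancy bound. The conditioning is borrowed from the direct sum argument of Barak, Braverman, Chen & Rao (2013). Braverman & Moitra (2013) brought arguments of this type to linear programs.

**Lemma 6** *Let $\alpha,\beta\ge0$ be bounded Borel functions with compact support. Let $t\ne t'$, $\eta>0$ and $\Lambda=\eta/|t-t'|$. Then, with $C$ absolute,*
$$\int_{\{\alpha\beta\le\Lambda^mFE\}}\alpha\beta\,d\mu_t\le Cm\Big(\int\alpha\beta\,d\mu_{t'}+\sqrt\eta\int\alpha\beta\,d\mu_t\Big).$$

**Proof.** First let $m=1$. For bounded, compactly supported complex functions $A$ and $B$, the Fourier transform in the second variable gives
$$\int AB\,d(\mu_t-\mu_{t'})=\frac1{2\pi}\int(e^{i\lambda t}-e^{i\lambda t'})\iint\hat A(a,-\lambda)\hat B(x,\lambda)e^{i\lambda ax}\,da\,dx\,d\lambda.$$
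By Plancherel's theorem, the inner integral is at most $(2\pi/|\lambda|)^{1/2}\|\hat A(\cdot,-\lambda)\|_2\|\hat B(\cdot,\lambda)\|_2$ in modulus. Also $|e^{i\lambda t}-e^{i\lambda t'}|\le(2|\lambda||t-t'|)^{1/2}$. Therefore
$$\Big|\int AB\,d(\mu_t-\mu_{t'})\Big|\le C|t-t'|^{1/2}\|A\|_2\|B\|_2.\tag{4}$$

Where $\alpha F>0$ and $\beta E>0$, put $s=\alpha\beta/(\Lambda FE)$ and $h=\alpha\beta e^{-s}$. Put $h=0$ elsewhere. Mellin inversion gives
$$h=\sqrt\Lambda\,\sqrt{\alpha F}\sqrt{\beta E}\,\sqrt s\,e^{-s},\qquad\sqrt s\,e^{-s}=\frac1{2\pi}\int\Gamma(\tfrac12+i\xi)\,s^{-i\xi}\,d\xi.$$
The Gamma factor is integrable. Moreover, $s^{-i\xi}$ is a function of $\omega$ times a function of $z$, each of modulus one. Apply (4) for each $\xi$, using $\int\alpha F=\int\beta E=\int\alpha\beta\,d\mu_t$ and $h\le\alpha\beta$. We obtain
$$\int h\,d\mu_t\le\int\alpha\beta\,d\mu_{t'}+C\sqrt\eta\int\alpha\beta\,d\mu_t.$$
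Since $h\ge\alpha\beta/e$ on $\{\alpha\beta\le\Lambda FE\}$, the case $m=1$ follows.

For general $m$ and $0\le k\le m$, define
$$F_k=\int\beta(x,a\cdot x+b+t)\,dx_{>k},\qquad E_k=\int\alpha(a,y-a\cdot x-t)\,da_{\le k}.$$
These are positive almost everywhere for $\alpha\beta\,d\mu_t$. On $\{\ell=t\}$ we have $F_0=F$, $F_m=\beta$, $E_0=\alpha$ and $E_m=E$, so
$$\frac{\alpha\beta}{FE}=\prod_{k=1}^m\frac{F_kE_{k-1}}{F_{k-1}E_k}.\tag{5}$$
If the product is at most $\Lambda^m$, then some factor is at most $\Lambda$.

Fix $k$, $x_{<k}$ and $a_{>k}$. Put $b'=b+a_{<k}\cdot x_{<k}$ and $y'=y-a_{>k}\cdot x_{>k}$, so that $\ell=y'-a_kx_k-b'$. Define
$$A(a_k,b')=\int\alpha(a,b'-a_{<k}\cdot x_{<k})\,da_{<k},\qquad B(x_k,y')=\int\beta(x,y'+a_{>k}\cdot x_{>k})\,dx_{>k}.$$
Integrating out $a_{<k}$ and $x_{>k}$ turns $\alpha\beta\,d\mu_t$ into the planar measure $AB\,d\mu_t$, and likewise for $t'$. The $k$th factor in (5) is exactly the planar ratio for the pair $(A,B)$. Apply the case $m=1$, integrate over $x_{<k}$ and $a_{>k}$, and sum over $k$. ■

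Let $Z=[-\frac14,\frac14]^{m+1}$ and $\Omega=\{|a|_\infty\le\frac1{4m},\ |b|\le\frac1{16}\}$.

**Lemma 7** *There are $c_0,c>0$, depending only on $m$, with the following property. Let $0<\delta\le1/16$, and let $G=\sum_{i=1}^N\alpha_i(\omega)\beta_i(z)$ on $\Omega\times Z$ have bounded nonnegative Borel factors. If*
$$\int G\le1\qquad\text{and}\qquad\int_{\{|\ell|\le2\delta\}}|G-\ell^2|\le c_0\delta^3,$$
*then $N\ge c\max\{\delta^{-m/2},\delta^{2-m}\}$.*

**Proof.** Extend the factors by zero. Take $c_0=\eta^2$, with $\eta$ small. For $|t|\le2\delta$, the number $v=\mu_t(\Omega\times Z)$ is positive and does not depend on $t$.

By averaging, there are $t\in[\delta,2\delta]$ and $t'\in[0,\eta\delta]$ at which the integral of $|G-\ell^2|$ over $\Omega\times Z$, against $\mu_t$ and $\mu_{t'}$ respectively, is at most $\eta\delta^2$. Thus
$$\int G\,d\mu_t\le C\delta^2,\qquad\int G\,d\mu_{t'}\le C\eta\delta^2.$$
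Let $\nu$ be the measure on triples $(i,\omega,z)$ given by $\alpha_i\beta_i\,d\mu_t$. The set where $|G-t^2|\le\delta^2/2$ has $\mu_t$-measure at least $v-2\eta\ge v/2$. Hence
$$\nu\{G\le5\delta^2\}\ge v\delta^2/4.$$

Let $F_i,E_i$ now denote the functions $F,E$ for the pair $(\alpha_i,\beta_i)$, and let $\pi_i=\int\alpha_i\beta_i\,d\mu_t$. Each of the following conditions fails on a set of $\nu$-measure at most $C\sqrt\eta\,\delta^2$:

1. $\alpha_i\beta_i>(\eta/2\delta)^mF_iE_i$.
2. $\alpha_iF_i>\eta\delta^2/N$ and $\beta_iE_i>\eta\delta^2/N$.
3. $F_i\|\alpha_i\|_1>\eta\pi_i$ and $E_i\|\beta_i\|_1>\eta\pi_i$.
4. $\pi_i>\eta\delta^2/N$ and $\pi_i>\eta\delta^2\|\alpha_i\|_1\|\beta_i\|_1$.

For condition 1, sum Lemma 6 over $i$. For conditions 2 and 3, integrate the marginal densities $\alpha_iF_i$ and $\beta_iE_i$ over the exceptional sets. For condition 4, sum the exceptional $\pi_i$ and use $\sum_i\|\alpha_i\|_1\|\beta_i\|_1=\int G\le1$.

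Fix $\eta$ so small that some triple satisfies all four conditions and has $\alpha_i\beta_i\le5\delta^2$. There, condition 1 gives $F_iE_i\le C\delta^{m+2}$. Condition 2 gives $F_iE_i\ge c\delta^2/N^2$. Conditions 3 and 4 give $F_iE_i\ge\eta^4\delta^4/N$. Comparing these inequalities proves both bounds. ■

We now prove the theorem. Let $m=|J|-1$, with $J=\{1,\dots,d\}$ for part (a). Identify $z$ with the covariates in $J$, measured from the center of the cube. Put $f_\omega=I^p\ell_\omega^2$, with $\omega$ uniform on $\Omega$. A fixed multiple of each $f_\omega$ lies in $\mathcal F$, and we scale the sieve accordingly.

Suppose that the average distance from $f_\omega$ to $\mathcal S$ is at most $\varepsilon$. By compactness of $\Omega$, there is a Borel choice $\phi_\omega\in\mathcal S$, with finitely many values and feasible coefficients $\theta(\omega)$, whose average error is at most $2\varepsilon$.

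For $z\in Z$, let $L_zu$ be the average of $\partial^pu$ against a smooth, symmetric product probability density. In the coordinates of $J$ the density is centered at $z$ and has half-width $\sigma=c_1\delta$. In the other coordinates it is centered at $1/2$ and has half-width $1/4$. Then $L_z\ge0$ on $\Im^p$, and
$$|L_zf_\omega-\ell_\omega(z)^2|\le2\sigma^2,\qquad\|L_\cdot u\|_{L_r(Z)}\le C\sigma^{-p_J}\|u\|_r,\qquad|L_zu|\le\|u\|_*.\tag{6}$$
The middle bound follows from integration by parts and Young's inequality.

The value of $L_z$ on the sieve is an affine function of $\theta$ that is nonnegative on $\{R\theta\le v\}$. By Farkas' lemma it equals
$$\beta_0(z)+\sum_{i=1}^N\beta_i(z)(v-R\theta)_i,\qquad\beta_i(z)\ge0.$$
By Carathéodory's theorem, a linearly independent subset of these $N+1$ affine functions suffices. Taking the first subset that works, in a fixed order, makes the $\beta_i$ bounded and Borel. Hence $G(\omega,z)=L_z\phi_\omega$ is a sum of $N+1$ products as in Lemma 7.

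Choose $c_1$ with $16c_1^2\le c_0$. In case (b), Hölder's inequality and (6) give
$$\int_{\{|\ell|\le2\delta\}}|G-\ell^2|\le\tfrac12c_0\delta^3+C\varepsilon\,\delta^{1-1/r-p_J}.$$
Define $\delta$ by $\varepsilon=c_2\delta^{2+1/r+p_J}$, with $c_2$ small. The right side is then at most $c_0\delta^3$, and (6) also gives $\int G\le1$. In case (a), use the last bound in (6) and take $\varepsilon=c_2\delta^2$.

For small $\varepsilon$, Lemma 7 yields $N+1\ge c\delta^{-\kappa(m+1)}$, which is the assertion. Larger $\varepsilon$ are covered by reducing $c$. ■

### B.2 Proof of Theorem 2

The lower bound is Theorem 1(a). For the upper bound, interpolate $g=\partial^pf$ multilinearly in the last $d-7$ variables, on a grid with mesh of order $\sqrt\varepsilon$. The uniform error is $O(\varepsilon)$.

The interpolant is a sum of $C\varepsilon^{-(d-7)/2}$ fixed nonnegative hat functions, each multiplied by a member of $\mathcal G_7^{q-|p|}$. For large $q$, Lemma 4 approximates these members with $C\varepsilon^{-2-\tau}$ generators. Because the hat functions sum to one, the resulting $C\varepsilon^{-(d-3)/2-\tau}$ products approximate $g$ within $O(\varepsilon)$. Apply Lemma 5 with $r=\infty$ and $q-|p|\ge d/2$. ■

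### B.3 Proof of Theorem 3

On each cell of a grid with mesh $h$, interpolate $g=\partial^pf$ by a tensor product quadratic at the $3^d$ equally spaced nodes. The error is $O(h^3)$. In the nonnegative Bernstein basis of the cell, the coefficient attached to the node $z$ is
$$\theta_z=g(z)-\frac{h^2}8\sum_i\partial_i^2g(z)+O(h^3),$$
where the sum runs over the coordinates in which $z$ is a midpoint. Replace the negative coefficients by zero. The change at $z$ is at most
$$Ch^3+dh^2\sum_{i=1}^d\partial_i^2g(z)\,1\{g(z)<dh^2\partial_i^2g(z)\}.$$
In particular, the uniform error is $O(h^2)$.

For the $L_2$ error, fix a line of nodes in direction $i$ and a dyadic number $\mu\le1$. Consider the nodes on it with $\mu<\partial_i^2g\le2\mu$ and $g\le2dh^2\mu$. If two of them are at distance $s\le\mu/2$, then $\partial_i^2g\ge\mu/2$ between them. At their midpoint, $0\le g\le2dh^2\mu-\mu s^2/16$, so $s\le Ch$. The line therefore contains at most $C/\mu$ such nodes, and the squared $L_2$ error is at most
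$$Ch^6+Ch^dh^{-(d-1)}\sum_\mu\mu^{-1}(h^2\mu)^2\le Ch^5.$$
There are $3^dh^{-d}$ generators. Lemma 5 completes the proof. ■

### B.4 Proof of Proposition 1

With $\rho(x)=|2x-1|$, we have for $x,t\in[0,1]$
$$(x-t)^2=\tfrac14(\rho(x)-\rho(t))^2+(2x-1)_+(1-2t)_++(1-2x)_+(2t-1)_+.$$
Iterating this identity approximates all the functions $(x-t)^2$ within $\varepsilon$, using $O(\log(2/\varepsilon))$ nonnegative generators.

Divide $[0,1]$ into $O(\varepsilon^{-1/(q-p)})$ equal intervals. On each, the Taylor polynomial of $f^{(p)}$ of degree $q-p-1$, plus $C\varepsilon$, is nonnegative and has error $O(\varepsilon)$.

Rescale the interval to $[0,1]$ and factor this polynomial over the reals. It is a bounded constant times at most $q$ factors of supremum norm one. Each factor is a nonnegative combination, with bounded coefficients, of $x$, $1-x$ and some $(x-t)^2$ with $t\in[0,1]$. Multiply the generators of the factors, add over the intervals, and apply Lemma 5. ■
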